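# Asymptotics of a time-reversed adaptive elastic net for conditional heteroscedastic time series with many relevant covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- Liao and Wang stated sign consistency and asymptotic normality for an iteratively reweighted adaptive elastic net. We modify their algorithm so that it reads the sample backwards in time. Suppose that the volatility weights are predictable and that sparse eigenvalue bounds hold on each of slightly more than $\log n$ blocks. The new estimator is then sign consistent under arbitrary feedback from past errors to the covariates, with no stationarity, mixing or initial estimator. When most of the $p_n$ covariates are irrelevant and $p_n$ exceeds the number of blocks, the required signal has the optimal order $\sqrt{\log p_n/n}$. Under additional stability and negligibility conditions the estimator is asymptotically normal, and consistent weights give the generalized least squares variance whatever their rate. For stable vector AR-ARCH models of bounded order with enough moments, the results allow $n^{a}$ relevant covariates for any $a<1$. A Gaussian autoregression shows that the original theorem fails for every $a\in[1/2,1)$.

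**Key-Words:**

- *Adaptive elastic net; AR-ARCH models; asymptotic normality; feedback bias; sign consistency.*

**AMS Subject Classification:**

- 62J07, 62M10.

## 1. INTRODUCTION

The adaptive Lasso [21] and the elastic net [22] select and estimate regression coefficients in one operation. Weighting the observations by estimated volatilities can make them more precise. This was studied for heteroscedastic regression in [17] and for time series by Ziel [20]. Liao and Wang [11] carried Ziel's approach over to the adaptive elastic net. Their theorem gives sign consistency and asymptotic normality when $q_n$ of $p_n$ coefficients are non-zero. It assumes stationarity, exponential error tails, a uniform rate for the estimated volatilities, and an initial estimator which already separates relevant from irrelevant covariates.

The rate conditions of [11] and [20] allow $q_n$ to be almost as large as $n$. The proof in [11], however, conditions on all covariates, including future ones, and this is not legitimate when they contain lagged responses. Indeed, Mikusheva and Sølvsten [14] showed that feedback from errors to later covariates can give least squares a bias of order $q_n/n$. They correct it under linear feedback and homoscedasticity, without variable selection. The oracle theorems for time series in [10] and [13], and the online debiasing of [5], work with $q_n$ below $\sqrt n$. The recent paper [4] gives estimation and prediction rates for reweighted ridge estimation of large autoregressions. Normal limits in nearly linear dimension are obtained in [1] for stochastic gradient descent with independent data.

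In this paper we prove both conclusions of [11] for a modified algorithm, in a form which covers lagged responses and $q_n$ far beyond $\sqrt n$. No initial estimator, exponential tail bound or volatility rate is assumed. Sign consistency needs neither stationarity nor mixing, the form of the feedback is unrestricted, and the signal condition is optimal in order. We know of no published result giving sign consistency at this signal strength under arbitrary feedback.

In exchange, the weights must be computed from past data, and the eigenvalue assumption of [11] is replaced by sparse eigenvalue bounds on blocks of the sample. We show that the blocks cannot be replaced by the whole sample, and that the original estimator does not have these properties.

The algorithm builds on several earlier ideas. Running gradient steps backwards in time to obtain a martingale is the reverse experience replay of [9], and a related recursion appears in [6]. Decreasing penalty levels are used in [18]. The contraction of the set of wrong penalty weights follows [19], and averaging of iterates is as in [15]. The main additional observation is that time reversal also turns the gradients in the *irrelevant* coordinates into martingales. One event then controls every round of selection, although all rounds use the same data.

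Section 2 contains the algorithm, the main theorem and two lower bounds. Section 3 compares the new and the original algorithm in AR-ARCH models. All proofs are in the Appendix.

Limits are taken as $n\to\infty$, and the model may depend on $n$. The letters $c,C$ denote positive constants which do not depend on $n$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the maximum norm and $\|\cdot\|_{L^r}$ for the $L^r$ norm. Index sets used as subscripts select subvectors and submatrices. The index $n$ is often omitted.

## 2. THE TIME-REVERSED ADAPTIVE ELASTIC NET ALGORITHM

Consider the model

$$Y_t=X_t'\beta^0+\varepsilon_t,\qquad \varepsilon_t=\sigma_tZ_t,\qquad 1\le t\le n, \tag{2.1}$$

with $X_t\in\mathbb R^{p_n}$. Let $S$ be the support of $\beta^0$, $q_n=|S|\ge1$ and $b_n=\min_{j\in S}|\beta_j^0|$.

Observation $t$ receives a weight $w_t\ge0$ computed from the past. The choice $w_t=1$ corresponds to the homoscedastic first step of [11]. The choice $w_t=\hat\sigma_t^{-2}$, with any volatility model fitted to earlier residuals, corresponds to the reweighted steps. For an interval $I$ of time points put

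$$\Gamma_I=\frac1{|I|}\sum_{t\in I}w_tX_tX_t',\qquad g_I(\beta)=\frac1{|I|}\sum_{t\in I}w_tX_t(Y_t-X_t'\beta).$$

Given a step size $\eta$, a ridge parameter $\gamma_n$ and penalty weights $v\in[0,1]^{p}$, define

$$T_I(\beta;\lambda,v)=\arg\min_u\Big\{\frac1{2\eta}\|u-\beta-\eta g_I(\beta)\|^2+\sum_{j}v_j\Big(\lambda|u_j|+\frac{\gamma_n}2u_j^2\Big)\Big\}.$$

With $z=\beta+\eta g_I(\beta)$, the $j$th coordinate of the solution is

$$\frac{\operatorname{sign}(z_j)(|z_j|-\eta\lambda v_j)_+}{1+\eta\gamma_nv_j}. \tag{2.2}$$

When $I$ is the whole sample, the fixed points of $T_I$ are weighted adaptive elastic net estimators of the kind used in [11]. We shall instead apply each step to an earlier part of the sample than the step before it.

Divide the sample into consecutive blocks $I_1,\dots,I_K$ of length $m=n/K$. For simplicity we assume that $K=K_n$ divides $n$; otherwise fewer than $K$ observations are discarded. Let $M=\lfloor K/2\rfloor$ and $\phi\in(0,1)$. Starting at time 1, merge blocks into consecutive intervals $J_1,\dots,J_M$ with

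$$|J_i|=m\big\lceil(1-\phi^2)\phi^{2i-2}K/2\big\rceil. \tag{2.3}$$

These lengths add up to at most $n$. Finally, fix a function $f:[0,\infty)\to[0,1]$ which equals 1 on $[0,1]$ and 0 on $(2,\infty)$. An example is the truncated adaptive Lasso weight $\min(1,x^{-\tau})1\{x\le2\}$.

**The time-reversed adaptive elastic net algorithm:**

1. Choose $w_t$, $\lambda_n$, $\gamma_n$, $\eta$, $\phi$ and a constant $A$. Put $k=1$ and $v^{[0]}=(1,\dots,1)'$.

2. Put $\theta_{M+1}=0$ and compute $\theta_i=T_{J_i}(\theta_{i+1};\phi^{1-i}\lambda_n,v^{[k-1]})$ for $i=M,\dots,1$. Set $\beta^{[k]}=\theta_1$.

3. Update the penalty weights by $v_j^{[k]}=f\big(|\beta_j^{[k]}|/(A\lambda_n)\big)$.

4. If $v^{[k]}\ne v^{[k-1]}$ and $k<n$, increase $k$ by one and return to step 2. Otherwise let $\hat S$ be the support of $\beta^{[k]}$.

5. Put $\bar\theta_{K+1}=0$. For $l=K,\dots,1$, let $\bar\theta_l$ equal $\bar\theta_{l+1}+\eta g_{I_l}(\bar\theta_{l+1})$ on $\hat S$ and zero elsewhere. Return
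$$\hat\beta=\frac1{K_0}\sum_{l=1}^{K_0}\bar\theta_l,\qquad K_0=K-\big\lceil\sqrt{K\log n}\big\rceil.$$

To state the assumptions, let

$$\Omega_I=\frac1{|I|}\sum_{t\in I}w_t^2(\sigma_t^2+\varepsilon_t^2)X_tX_t'.$$

**Assumption (B):**

(B1) For some filtration $(\mathcal F_t)$, the variables $X_t$, $\sigma_t>0$ and $w_t$ are $\mathcal F_{t-1}$-measurable, $Z_t$ is $\mathcal F_t$-measurable, $E(Z_t|\mathcal F_{t-1})=0$ and $E(Z_t^2|\mathcal F_{t-1})=1$.

(B2) There are constants $0<\kappa\le\Lambda$ and integers $s_n$ such that, with probability tending to one,
$$\kappa\le a'\Gamma_{I_l}a\le\Lambda,\qquad a'\Omega_{I_l}a\le\Lambda$$
for all $l\le K$ and all unit vectors $a$ with at most $s_n$ non-zero entries. If $E(e^{uZ_t}|\mathcal F_{t-1})\le e^{\nu^2u^2/2}$ for all $u$ and $t$, then $\sigma_t^2+\varepsilon_t^2$ may be replaced by $\nu^2\sigma_t^2$ in $\Omega_I$.

(B3) $K/\log n\to\infty$ and $\|\beta^0\|\le n^C$.

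(B4) The constants satisfy $0<\eta\le1/\Lambda$, $\phi=1-\eta\kappa/2$ and $A\ge\max(1,24/\kappa)$. Also, $0\le\gamma_n\le\min(1,\lambda_n/\|\beta^0\|_\infty)$.

(B5) For a sufficiently large constant $C_0$, depending only on $\kappa,\Lambda,\eta$,
$$s_n\ge C_0q_n,\qquad \lambda_n\ge C_0\sqrt{\log(p_nK)/n},\qquad b_n\ge4A\lambda_n.$$

The next assumption is needed only for the limit distribution.

**Assumption (C):**

(C1) $Z_t$ is independent of $\mathcal F_{t-1}$, and its law depends on neither $t$ nor $n$.

(C2) There are non-random symmetric $q_n\times q_n$ matrices $G_n,V_n$ with eigenvalues in $[c,C]$ such that, for every sequence of non-random unit vectors $a\in\mathbb R^{q_n}$, the following tend to zero in probability:
$$\frac1K\sum_{l=1}^K\|((\Gamma_{I_l})_{SS}-G_n)a\|^2,\qquad \frac1n\sum_{t=1}^n(w_t\sigma_ta'X_{t,S})^2-a'V_na,\qquad \max_{t\le n}\frac{|w_t\sigma_ta'X_{t,S}|}{\sqrt n}.$$

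Under (B1), $X_t$ may be any function of past errors. Assumption (B2) asks for more than (A6) of [11], since it concerns blocks and involves irrelevant covariates. On the other hand, the conditions (A4) and (A5) on initial estimators, the volatility rate (A9) and the tail bound (A10) are not imposed. The tuning in (B4) and (B5) uses the bounds $\kappa,\Lambda$, but not $q_n$. Assumption (C2) consists of two laws of large numbers and a negligibility condition, none with a rate.

As an example, let $X_t$ be a centred stationary Gaussian process whose spectral density has eigenvalues in $[c,C]$. Let $\sigma_t=w_t=1$, $p_n\ge2$, and let (B1) and (C1) hold with Gaussian $Z_t$. For unit $a$ and $0<x\le1$,
$$P(|a'(\Gamma_I-E\Gamma_I)a|>x)\le2e^{-c|I|x^2};$$
see Proposition 2.4 of [2]. A union bound over nets of sparse vectors gives (B2) with $s_n=\lceil C_0q_n\rceil$, and (C2), whenever $K(q_n\log p_n+\log K)=o(n)$. A suitable $K$ therefore exists as soon as $q_n\log p_n\log n=o(n)$.

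**Theorem 2.1.** *Let Assumption (B) hold, and let $\xi_n\in\mathbb R^{q_n}$ be non-random unit vectors.*

*(1) (sign consistency) With probability tending to one, step 4 stops at some $k\le2+\log_4q_n$, and*
$$\operatorname{sign}(\beta^{[k]})=\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta^0),\qquad \|\hat\beta-\beta^0\|_\infty\le C\sqrt{\log(p_nK)/n}.$$
*Moreover, $\xi_n'(\hat\beta_S-\beta_S^0)=O_p(n^{-1/2})$.*

*(2) (asymptotic normality) If Assumption (C) also holds, then*
$$\frac{\sqrt n\,\xi_n'(\hat\beta_S-\beta_S^0)}{(\xi_n'G_n^{-1}V_nG_n^{-1}\xi_n)^{1/2}}\xrightarrow{\mathcal D}N(0,1).$$

*(3) (generalized least squares variance) Suppose, in addition to (C), that for every sequence $a$ as in (C2),*
$$\frac1n\sum_{t=1}^n(w_t\sigma_t-\sigma_t^{-1})^2(a'X_{t,S})^2\xrightarrow{\mathcal P}0. \tag{2.4}$$
*Then $n^{-1}\sum_t\sigma_t^{-2}(a'X_{t,S})^2-a'G_na\xrightarrow{\mathcal P}0$, and the denominator in (2) may be replaced by $(\xi_n'G_n^{-1}\xi_n)^{1/2}$.*

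Part (2) allows a misspecified volatility model. Part (3) says that consistent weights do as well as the true ones. A consistent estimator of $\xi_n'G_n^{-1}\xi_n$ is given in (A.8).

The next result shows that the signal condition is optimal in order when $p_n\ge\max(2q_n,K)$. It also shows that the blocks in (B2) cannot be replaced by the whole sample.

**Proposition 2.1.** *Let $\sigma_t=w_t=1$ and let the $Z_t$ be i.i.d. standard normal.*

*(1) Let the $X_t$ be i.i.d. $N(0,I_p)$ and independent of the errors. Every estimator has, for some $\beta^0$ with $q$ non-zero entries equal to $b$, where $q<p$, a sign error with probability at least $1-(nb^2+\log2)/\log(p-q+1)$.*

*(2) Let $p_n=q_n\to\infty$, with $2(q_n-1)$ dividing $n$. There is a family of models satisfying (B1), with $\|\beta^0\|\le n^2$ and $b_n=\sqrt{2(q_n-1)/n}$, in which the eigenvalues of $\Gamma_{\{1,\dots,n\}}$ lie in $[1/6,3/2]$ with probability tending to one. Every estimator has a sign error with probability at least $1/2-o(1)$ in some member of the family.*

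## 3. APPLICATION TO AR-ARCH MODELS

This section compares the two algorithms theoretically. Let $\mathbf Y_t\in\mathbb R^{N}$ be the stationary causal solution of

$$\mathbf Y_t=\sum_{i=1}^{L}\Phi_i\mathbf Y_{t-i}+\boldsymbol\varepsilon_t,\qquad \varepsilon_{t,j}=\sigma_{t,j}Z_{t,j},\qquad \sigma_{t,j}^2=\alpha_{j0}+\sum_{i=1}^{d_j}\alpha_{ji}\varepsilon_{t-i,j}^2. \tag{3.1}$$

Both $N$ and $L$ may grow with $n$. We estimate the first equation. Thus $Y_t,\varepsilon_t,\sigma_t,Z_t$ are the first components, $X_t=(\mathbf Y_{t-1}',\dots,\mathbf Y_{t-L}')'$ and $p_n=NL$.

**Assumption (D):** There are constants $r>4$, $\varrho\in(0,1)$ and $\delta>0$ such that:

(D1) The vectors $\mathbf Z_t$ are i.i.d. with standardized components, and $E(a'\mathbf Z_t)^2\ge c$, $\|a'\mathbf Z_t\|_{L^r}\le C$ for all unit $a$.

(D2) $\sum_i\|\Phi_i\|\le\varrho$. For all $j$, $d_j\le C$, $c\le\alpha_{j0}\le C$, $\alpha_{ji}\ge0$ and $\|Z_{t,j}\|_{L^r}^2\sum_{i\ge1}\alpha_{ji}\le\varrho$.

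(D3) The known order $d_1\ge0$, the coefficients $\alpha_{1i}>0$ and the law of $Z_t$ do not depend on $n$, and $Z_t^2$ is not constant.

(D4) $q_nL(nN)^{4/r}\le n^{1-\delta}$.

### 3.1. The time-reversed algorithm

Let $n_0=\lfloor n/\log n\rfloor$ and $K=\lceil\log^2n\rceil$. On a segment of length $n'$, use $\lambda=C_0\sqrt{\log(p_nK)/n'}$ and any ridge parameter in $[0,\lambda]$. The estimator is computed in three stages.

1. Run steps 1 and 2 with $w_t=1$ on $t\le n_0$. Call the result $\tilde\beta$, and put $\tilde\varepsilon_t=Y_t-X_t'\tilde\beta$.
2. Regress $\tilde\varepsilon_t^2$ on $(1,\tilde\varepsilon_{t-1}^2,\dots,\tilde\varepsilon_{t-d_1}^2)$ over $2n_0<t\le3n_0$ by least squares, obtaining $\hat\alpha$.
3. Run the whole algorithm on $t>3n_0$ with $w_t=(\hat\alpha_0+\sum_i\hat\alpha_i\tilde\varepsilon_{t-i}^2)^{-1}$. Set $w_t=0$ if the fitted variance is not positive.

**Theorem 3.1.** *Under Assumption (D), there are tuning constants and a constant $C$ such that the following holds. If $b_n\ge C\sqrt{\log(p_nK)/n}$, then $P(\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta^0))\to1$ and, for non-random unit vectors $\xi_n$,*
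$$\frac{\sqrt n\,\xi_n'(\hat\beta_S-\beta^0_S)}{(\xi_n'G_n^{-1}\xi_n)^{1/2}}\xrightarrow{\mathcal D}N(0,1),\qquad G_n=E(\sigma_t^{-2}X_{t,S}X_{t,S}').$$

For bounded $L$ and polynomially growing $N$, any $q_n=O(n^a)$ with $a<1$ is allowed if $r$ is large enough. Polynomial error tails are permitted. The moment condition does exclude the particular ARCH coefficients simulated in [11].

### 3.2. The original algorithm

Fix $1/2\le a<1$, and let $q=\lceil n^a\rceil$, $q\le p\le n^C$ and $b=n^{-1/2}\log n$. With independent standard normal innovations, consider

$$Y_{t,1}=b\sum_{j=1}^qY_{t-1,j}+Z_{t,1},\qquad Y_{t,j}=\tfrac12Y_{t-1,j}+\tfrac{\sqrt3}2Z_{t,j},\quad 2\le j\le p. \tag{3.2}$$

For large $n$ this model satisfies (D), so Theorem 3.1 applies. The estimator of [11] is, in the notation of that paper, the minimizer of

$$\sum_t(Y_t-X_t'\beta)^2+\lambda_n\|\Sigma_1\beta\|_1+\gamma_n\|\Sigma_2^{1/2}\beta\|^2. \tag{3.3}$$

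Here we give it the true volatility $\sigma_t=1$, so all its iterations coincide. The diagonal matrices $\Sigma_1,\Sigma_2$ contain the adaptive weights.

**Theorem 3.2.** *In the sequence of models (3.2), Assumption (A) of [11] holds for suitable initial values and tuning parameters, after the first covariate is rescaled by a factor $1+o(1)$. For every choice satisfying that assumption:*

*(1) if $a=1/2$, the two conclusions of Theorem 2.1 of [11] cannot both hold;*

*(2) if $a>1/2$, the probability that the minimizer of (3.3) has the signs of $\beta^0$ tends to zero.*

The case $\gamma_n=0$, which is the adaptive Lasso of [20], is included. The cause is the least squares bias found in [14]. In particular, knowing the true support would not repair (3.3).

## APPENDIX

Let $\mathcal B$ be the event in (B2). On $\mathcal B$ the same bounds hold for unions of blocks. For any such union $I$, each principal submatrix of $\mathrm{Id}-\eta\Gamma_I$ of order at most $s_n$ has norm at most

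$$1-\eta\kappa\le\phi^2. \tag{A.1}$$

Put $U_I=|I|^{-1}\sum_{t\in I}w_tX_t\varepsilon_t$, so that $g_I(\beta)=U_I-\Gamma_I(\beta-\beta^0)$. The following lemma is a form of the martingale inequality in [3].

**Lemma A.1.** *Let $H_1,H_2,\dots$ be disjoint non-random intervals made of blocks. Let $c_l$ have at most $s_n$ non-zero entries and be $\mathcal F_{\min H_l-1}$-measurable. Under (B1), for all $x,y>0$,*
$$P\Big(\mathcal B,\ \sum_l\frac{\|c_l\|^2}{|H_l|}\le y,\ \Big|\sum_lc_l'U_{H_l}\Big|\ge\sqrt{2\Lambda xy}\Big)\le2e^{-x}.$$

**Proof:** For $t\in H_l$ put $\mu_t=w_t\varepsilon_tc_l'X_t/|H_l|$, and put $\mu_t=0$ at other times. The inequality $e^{u-u^2/2}\le1+u+u^2/2$ holds for all real $u$. Hence, for every real $h$, the partial sums in
$$\exp\Big(h\sum_t\mu_t-\frac{h^2}2\sum_t\{\mu_t^2+E(\mu_t^2|\mathcal F_{t-1})\}\Big)$$
define a supermartingale starting at one. In the sub-Gaussian variant of (B2), the same is true with the expression in braces replaced by $\nu^2E(\mu_t^2|\mathcal F_{t-1})$.

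In either case the second sum equals $\sum_lc_l'\Omega_{H_l}c_l/|H_l|$, which is at most $\Lambda y$ on the event considered. Apply Markov's inequality with $h=\pm\sqrt{2x/(\Lambda y)}$. $\square$

**Proof of Theorem 2.1:** Write $\lambda_{(i)}=\phi^{1-i}\lambda_n$. By (B3) and (B5), $\zeta_n:=\|\beta^0\|/\lambda_{(M+1)}\to0$. We take $n$ so large that $\zeta_n\le\min(1/4,\eta/2)$ and $K_0\ge K/2$.

**(I) The sign consistency**

*Step 1: an oracle sequence.* Put $\theta^*_{M+1}=\beta^0$. For $i=M,\dots,1$, let $\theta_i^*$ equal $\theta^*_{i+1}+\eta g_{J_i}(\theta^*_{i+1})$ on $S$ and zero elsewhere. With $e_i=(\theta_i^*-\beta^0)_S$ and $Q_i=\mathrm{Id}-\eta(\Gamma_{J_i})_{SS}$, we have $e_i=Q_ie_{i+1}+\eta(U_{J_i})_S$. Therefore

$$a'e_i=\eta\sum_{l=i}^M(Q_{l-1}\cdots Q_ia)'(U_{J_l})_S, \tag{A.2}$$

where an empty product is the identity.

If $a$ is measurable before $J_i$ begins, the coefficient of $U_{J_l}$ is measurable before $J_l$ begins. Thus Lemma A.1 applies; this is where time reversal is used. By (2.3), (A.1) and $1-\phi^2\ge\eta\kappa/2$, on $\mathcal B$,

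$$\sum_{l=i}^M\frac{\eta^2\|Q_{l-1}\cdots Q_ia\|^2}{|J_l|}\le\frac{2\eta^2\|a\|^2}{(1-\phi^2)n}\sum_{l\ge i}\phi^{4(l-i)+2-2l}\le\frac{8\|a\|^2\phi^{2-2i}}{\kappa^2n}.$$

For $j\notin S$,
$$g_{J_i}(\theta_{i+1}^*)_j=(U_{J_i})_j-(\Gamma_{J_i})_{jS}\,e_{i+1}.$$
The vector $(\Gamma_{J_i})_{Sj}$ is measurable before $J_{i+1}$ begins, and its norm is at most $\Lambda$ on $\mathcal B$. Hence the last term also has the form (A.2).

Apply Lemma A.1 with $x=2\log(pK)$ to the coordinates of $e_i$ and to both terms of the last display, for all $i\le M$. There are at most $pK$ such variables. Outside an event of probability at most $P(\mathcal B^c)+2/(pK)$, the event $\mathcal B$ occurs and each variable is bounded by $C\phi^{1-i}\sqrt{\log(pK)/n}$. Here $C$ depends only on $\kappa,\Lambda,\eta$. For $C_0$ large enough this gives

$$\|\theta_i^*-\beta^0\|_\infty\le\lambda_{(i)}/4,\qquad\max_{j\notin S}|g_{J_i}(\theta^*_{i+1})_j|\le\lambda_{(i)}/2,\qquad1\le i\le M. \tag{A.3}$$

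Steps 2 and 3 are deterministic consequences of $\mathcal B$ and (A.3). They therefore apply to data-dependent penalty weights.

*Step 2: one backward pass.* Given $v$, define the set of wrong weights
$$\mathcal E=\{j\in S:v_j>0\}\cup\{j\notin S:v_j<1\},$$
and suppose that $|\mathcal E|\le q$. Let $\theta_i$ be the iterates in step 2 of the algorithm, and put $\Delta_i=\theta_i-\theta_i^*$. Set $D=\lceil4\eta^{-2}(6/\kappa+1)^2q\rceil$. For $C_0$ large enough, $s_n\ge2q+2D$.

We show by backward induction that $\Delta_i$ has at most $D$ non-zero entries outside $S\cup\mathcal E$, and that

$$\|\Delta_i\|\le\lambda_{(i)}\big(6\sqrt{|\mathcal E|}/\kappa+\zeta_n\big). \tag{A.4}$$

Both claims hold for $\Delta_{M+1}=-\beta^0$. Assume them for $i+1$, and let $y=(\mathrm{Id}-\eta\Gamma_{J_i})\Delta_{i+1}$. Let $F$ be any set with at most $D$ elements outside $S\cup\mathcal E$. The union of $F$ and the support of $\Delta_{i+1}$ has at most $s_n$ elements. Hence (A.1) gives

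$$\|y_F\|\le\phi^2\|\Delta_{i+1}\|\le\phi\lambda_{(i)}\big(6\sqrt{|\mathcal E|}/\kappa+\zeta_n\big). \tag{A.5}$$

The vector to be thresholded is $z=\theta^*_{i+1}+\eta g_{J_i}(\theta^*_{i+1})+y$. Thus $z_j=\theta^*_{i,j}+y_j$ for $j\in S$, and $|z_j|\le|y_j|+\eta\lambda_{(i)}/2$ for $j\notin S$. Formula (2.2) yields

$$|\Delta_{i,j}|\le\begin{cases}|y_j|,&j\in S\setminus\mathcal E,\\ (|y_j|-\eta\lambda_{(i)}/2)_+,&j\notin S\cup\mathcal E,\\ |y_j|+3\eta\lambda_{(i)},&j\in\mathcal E.\end{cases}$$

Only the case $j\in\mathcal E\cap S$ needs explanation. There, for some $u\in[-1,1]$,
$$(1+\eta\gamma_nv_j)\Delta_{i,j}=y_j-\eta v_j(\lambda_{(i)}u+\gamma_n\theta^*_{i,j}),$$
and $\gamma_n|\theta^*_{i,j}|\le2\lambda_{(i)}$ by (B4) and (A.3).

Suppose that $D$ coordinates outside $S\cup\mathcal E$ had $|y_j|>\eta\lambda_{(i)}/2$. Their joint norm would exceed $\lambda_{(i)}(6/\kappa+1)\sqrt q$, contradicting (A.5). This proves the claim about the support. We may now take $F$ in (A.5) to be the support of $\Delta_i$, and obtain
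$$\|\Delta_i\|\le\phi\lambda_{(i)}\big(6\sqrt{|\mathcal E|}/\kappa+\zeta_n\big)+3\eta\lambda_{(i)}\sqrt{|\mathcal E|}.$$
Since $6\phi/\kappa+3\eta=6/\kappa$, (A.4) follows.

In the first round $\mathcal E=S$. So (A.3) and (A.4) give, without any condition on $b_n$,

$$\|\beta^{[1]}-\beta^0\|\le C\lambda_n\sqrt q. \tag{A.6}$$

*Step 3: the reweighting.* Let $\mathcal E_k$ be the set of wrong weights of $v^{[k]}$, so that $\mathcal E_0=S$. Suppose $|\mathcal E_{k-1}|\le q$.

If $j\in\mathcal E_k\setminus S$, then $|\beta_j^{[k]}|>A\lambda_n$ and $\theta^*_{1,j}=0$. If $j\in\mathcal E_k\cap S$, then $|\beta_j^{[k]}|\le2A\lambda_n$ and $|\theta^*_{1,j}|\ge b_n-\lambda_n/4\ge3A\lambda_n$. In both cases $|\beta_j^{[k]}-\theta^*_{1,j}|\ge A\lambda_n$. By (A.4) and (B4),
$$\sqrt{|\mathcal E_k|}\le\tfrac14\sqrt{|\mathcal E_{k-1}|}+\tfrac14.$$
Cardinalities are integers, so $|\mathcal E_k|\le|\mathcal E_{k-1}|/4$.

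Consequently $\mathcal E_k$ is empty for $k>\log_4q$, and the weights repeat by round $2+\log_4q$. This is smaller than $n$, because (B2) forces $q\le m$. Conversely, $v^{[k]}=v^{[k-1]}$ is possible only if $\mathcal E_{k-1}$ is empty.

In the last round, therefore, (A.5) with $i=1$ gives $|y_j|\le\zeta_n\lambda_n\le\eta\lambda_n/2$ for every $j$. Hence $\beta^{[k]}$ vanishes outside $S$. On $S$ its error is at most $\lambda_n/4+\zeta_n\lambda_n<b_n$. Thus $\beta^{[k]}$ has the correct signs, and $P(\hat S=S)\to1$.

*Step 4: the averaged pass.* We may now analyse step 5 of the algorithm with $\hat S$ replaced by the non-random set $S$. Put $R_l=\mathrm{Id}-\eta(\Gamma_{I_l})_{SS}$, and for a unit vector $\xi$ define
$$a_1=\eta\xi,\qquad a_{l+1}=R_la_l+\eta\xi\,1\{l<K_0\}.$$
Each $a_l$ is measurable before $I_l$ begins, and $\|a_l\|\le1/\kappa$ on $\mathcal B$. Expanding the iterates as in (A.2) and changing the order of summation gives

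$$\xi'(\hat\beta_S-\beta_S^0)=\frac1{K_0}\sum_{l=1}^Ka_l'(U_{I_l})_S+\xi'\mathcal R_n. \tag{A.7}$$

The remainder $\mathcal R_n$ comes from the starting value. On $\mathcal B$, $\|\mathcal R_n\|\le\phi^{2(K-K_0)}\|\beta^0\|=o(1/n)$, because $(K-K_0)/\log n\to\infty$.

Lemma A.1 applies to the sum in (A.7) with $y=4/(\kappa^2n)$. This proves the $O_p(n^{-1/2})$ bound. Taking $x=2\log(pK)$ and letting $\xi$ run through the coordinate vectors gives the bound in the maximum norm. That bound is smaller than $b_n$ for $C_0$ large, so $\hat\beta$ has the correct signs.

**(II) The asymptotic normality**

Take $\xi=\xi_n$ and $a=G_n^{-1}\xi_n$, so that $c\le\|a\|\le C$. For $l<K_0$,
$$a_{l+1}-a=R_l(a_l-a)-\eta\big((\Gamma_{I_l})_{SS}-G_n\big)a.$$
On $\mathcal B$, (A.1) and Young's convolution inequality give
$$\sum_{l=1}^K\|a_l-a\|^2\le C\Big(1+K-K_0+\sum_{l=1}^K\|((\Gamma_{I_l})_{SS}-G_n)a\|^2\Big).$$
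By (C2), the right side is $o_p(K)$. In particular,

$$\frac1K\sum_{l=1}^K\xi_n'a_l=\xi_n'G_n^{-1}\xi_n+o_p(1). \tag{A.8}$$

The left side, computed on $\hat S$, is the estimator mentioned after Theorem 2.1.

For $c_l=(a_l-a)/K_0$ we have $\sum_l\|c_l\|^2/m=o_p(1/n)$. By Lemma A.1, replacing $a_l$ by $a$ in (A.7) changes the sum by $o_p(n^{-1/2})$. Hence
$$\sqrt n\,\xi_n'(\hat\beta_S-\beta^0_S)=\frac K{K_0}\sum_{t=1}^n\chi_tZ_t+o_p(1),\qquad\chi_t=\frac{w_t\sigma_ta'X_{t,S}}{\sqrt n}.$$

The $\chi_t$ are predictable. By (C2), $\sum_t\chi_t^2/(a'V_na)\xrightarrow{\mathcal P}1$ and $\max_t|\chi_t|\xrightarrow{\mathcal P}0$. Together with (C1), this gives the conditional Lindeberg condition. Stopping before $\sum_t\chi_t^2$ exceeds $2a'V_na$ makes the array square integrable, and changes it only with vanishing probability. Since $K/K_0\to1$, the martingale central limit theorem (Corollary 3.1 of [8]) proves part (2).

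For part (3), let $a$ be any sequence of non-random unit vectors. Define $u,u^*\in\mathbb R^n$ by $u_t=w_t\sigma_ta'X_{t,S}/\sqrt n$ and $u_t^*=\sigma_t^{-1}a'X_{t,S}/\sqrt n$. By (C2),
$$\|u\|^2=a'V_na+o_p(1),\qquad u'u^*=a'G_na+o_p(1).$$
Condition (2.4) says that $\|u-u^*\|=o_p(1)$. Thus $\|u^*\|^2=a'G_na+o_p(1)$ and $a'(V_n-G_n)a\to0$. Choosing $a$ to be an eigenvector for an eigenvalue of $V_n-G_n$ of largest modulus gives $\|V_n-G_n\|\to0$. $\square$

**Proof of Proposition 2.1:** (1) Set the first $q-1$ coefficients equal to $b$, and place one more coefficient $b$ in any of the other $p-q+1$ positions. The pairwise Kullback–Leibler divergences equal $nb^2$. Fano's inequality gives the claim.

(2) That adaptive designs can inflate the error of one coordinate by a factor $\sqrt q$ was observed in [12]. The following example has this effect with a well-conditioned Gram matrix.

Put $N=q-1$ and $h=n/(2N)$. Divide time into $N$ periods, each with two halves of length $h$. Let $\omega_j,\omega_j^*$ be the sums of the errors over the two halves of period $j$, divided by $\sqrt h$. Covariate $j+1$ equals $\sqrt N$ in period $j$ and zero elsewhere. For a sign $\iota=\pm1$, covariate 1 equals zero in the first half of period $j$ and $c_j=\iota\omega_j$ in the second half. Take
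$$\beta_1^0=\iota h^{-1/2},\qquad\beta_{j+1}^0=\mu_j\sqrt{2/n},\qquad\mu_j\in[N^2,2N^2].$$

The Gram matrix has lower right block $I_N$. Its first diagonal entry and the norm of the rest of its first column both tend to $1/2$ in probability. Its extreme eigenvalues therefore tend to $(3\pm\sqrt5)/4$. The conditions on $b_n$ and $\|\beta^0\|$ are immediate.

The two sums of responses in period $j$, divided by $\sqrt h$, are $\mu_j+\omega_j$ and $\mu_j+\omega_j+\omega_j^*$. The data are thus equivalent to the triples $(c_j,\omega_j^*,\mu_j+\iota c_j)$, together with independent within-half deviations whose law does not depend on the parameters.

Draw the $\mu_j$ independently and uniformly from $[N^2,2N^2]$. The law of $(c_j,\omega^*_j)_j$ does not depend on $\iota$. So the total variation distance between the two mixtures is at most $\sum_j2E|c_j|/N^2\le2/N\to0$. The two-point testing bound completes the proof. $\square$

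**Proof of Theorem 3.1:** Let $\mathcal F_t=\sigma(\mathbf Z_u:u\le t)$. By (D4), $N$ and $p$ grow at most polynomially. By (D2), $\|\beta^0\|\le1$.

*Step 1: moments.* Minkowski's inequality in the ARCH recursion gives $\|\sigma_{t,j}\|_{L^r}\le C$. Conditioning on $\mathcal F_{t-1}$ and using (D1), we get
$$\|a'\boldsymbol\varepsilon_t\|_{L^r}\le C\|a\|,\qquad E(a'\boldsymbol\varepsilon_t)^2\ge c\|a\|^2.$$
The moving average coefficients of (3.1) satisfy $\|\Psi_i\|\le\varrho^{i/L}$, by induction on $i$.

On the unit circle, the singular values of $\mathrm{Id}-\sum_i\Phi_iz^i$ lie in $[1-\varrho,1+\varrho]$. By Parseval's identity, for unit $a$ we therefore have $a'X_t=\sum_{i\ge1}c_i'\boldsymbol\varepsilon_{t-i}$ with $c\le\sum_i\|c_i\|^2\le C$. Orthogonality and Burkholder's inequality give
$$E(a'X_t)^2\ge c,\qquad\|a'X_t\|_{L^r}\le C.$$

Let $W_t=h_tX_t$, where $h_t$ is one of $1,\sigma_t^{-1},\sigma_t,\varepsilon_t$. Then $\|EW_tW_t'\|\le C$. The smallest eigenvalue of $EW_tW_t'$ is at least $c$ for $h_t=1$. The same holds for $h_t=\sigma_t^{-1}$, since
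$$\{E(a'X_t)^2\}^2\le E\{\sigma_t^{-2}(a'X_t)^2\}\,E\{\sigma_t^2(a'X_t)^2\}.$$

*Step 2: block averages.* Let $\|\cdot\|_{(s)}$ be the largest operator norm of a principal submatrix of order at most $s$. We claim that, for $s=O(q)$, $n/\log^4n\le|I|\le n$ and large $n$,

$$E\Big\|\frac1{|I|}\sum_{t\in I}W_tW_t'-EW_tW_t'\Big\|_{(s)}\le n^{-\delta/3}. \tag{A.9}$$

Let $\ell=\lceil C_1L\log n\rceil$. Construct $W_t^\dagger$ by replacing $(\mathbf Z_u)_{u\le t-\ell}$ with an independent copy, using a new copy for each $t$. Then $W_t^\dagger$ has the law of $W_t$, and the $W_t^\dagger$ are independent along each residue class modulo $\ell$.

For $u>t-\ell+d_j$, the two volatility processes satisfy
$$\sigma_{u,j}^2-\sigma_{u,j}^{\dagger2}=\sum_{i\ge1}\alpha_{ji}Z_{u-i,j}^2\big(\sigma_{u-i,j}^2-\sigma_{u-i,j}^{\dagger2}\big).$$
By (D2), the $L^{r/2}$ norm of this difference decays geometrically in $u-t+\ell$. Since $|\sigma-\sigma^\dagger|^2\le|\sigma^2-\sigma^{\dagger2}|$, the volatilities and the errors approach each other geometrically in $L^r$. The bound on $\Psi_i$ and Hölder's inequality then give

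$$E\|W_t-W_t^\dagger\|^2\le n^Ce^{-c\ell/L}\le n^{-2}p^{-1} \tag{A.10}$$

for $C_1$ large. As $E\|W_t\|^2\le Cp$, replacing $W_t$ by $W_t^\dagger$ changes the left side of (A.9) by $O(1/n)$.

We use the following inequality of [16]; see also Lemma 12.36 of [7]. For $x_1,\dots,x_k\in\mathbb R^p$, $s\le k$, and independent random signs $\iota_t$,
$$E\Big\|\sum_t\iota_tx_tx_t'\Big\|_{(s)}\le C\sqrt s\,\log^2(9pk)\max_t\|x_t\|_\infty\Big\|\sum_tx_tx_t'\Big\|_{(s)}^{1/2}.$$

Consider one residue class in $I$. Its size $k$ is of order $|I|/\ell$, so $s\le k$ and $kp\le CnN$. The entries of $W_t^\dagger$ are bounded in $L^{r/2}$. Hence $E\max_t\|W_t^\dagger\|_\infty^2\le C(nN)^{4/r}$, the maximum being over the class.

Let $\mathcal M$ be the expectation in (A.9) for the $W_t^\dagger$ in this class. Symmetrization, the quoted inequality and the Cauchy–Schwarz inequality give
$$\mathcal M\le C\big\{s(nN)^{4/r}\log^4n/k\big\}^{1/2}(\mathcal M+C)^{1/2}.$$
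By (D4), $\mathcal M\le n^{-\delta/2}\log^Cn$. Averaging over the classes proves (A.9). By Markov's inequality, the block averages converge in $\|\cdot\|_{(s)}$ simultaneously over all the $O(\log^2n)$ blocks used.

*Step 3: the weights.* Steps 1 and 2 verify (B2) for the first stage. By (A.6) and (D4),
$$n^{1/r}\|\tilde\beta-\beta^0\|=O_p\big(n^{1/r}\sqrt{q/n}\,\log n\big)=o_p(1).$$
For $t\ge n_0+\ell$, the vector $X_t^\dagger$ is independent of $\tilde\beta$. The $L^r$ bound of Step 1, applied conditionally on $\tilde\beta$, and (A.10) give
$$\max_{n_0+\ell\le t\le n}|\tilde\varepsilon_t-\varepsilon_t|=o_p(1).$$

Since $\ell=o(n_0)$, the sample moments in the ARCH regression differ by $o_p(1)$ from those based on the true errors. By (D3), these errors form a fixed stationary ergodic process with finite fourth moments. The second moment matrix of $(1,\varepsilon^2_{t-1},\dots,\varepsilon^2_{t-d_1})$ is non-singular. Indeed, a linear relation would make some $Z_u^2$ measurable with respect to $\mathcal F_{u-1}$, and hence constant. So $\hat\alpha_i/\alpha_{1i}\xrightarrow{\mathcal P}1$ for $0\le i\le d_1$.

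Now $\sigma_t$ is the Euclidean norm of $(\sqrt{\alpha_{10}},\sqrt{\alpha_{11}}\varepsilon_{t-1},\dots)$, and it is bounded below. The triangle inequality therefore yields
$$\max_{3n_0<t\le n}|w_t\sigma_t^2-1|\xrightarrow{\mathcal P}0.$$

*Step 4: conclusion.* The weights are predictable for $t>3n_0$. The last display and Steps 1 and 2 give (B2), (2.4), and the first two conditions of (C2), with $V_n=G_n=E(\sigma_t^{-2}X_{t,S}X_{t,S}')$. The third condition of (C2) follows from $\max_t|a'X_{t,S}|=O_p(n^{1/r})$. Apply Theorem 2.1 to the last segment, whose length is $n(1-o(1))$. $\square$

**Proof of Theorem 3.2:** In this proof $\lambda_n,\gamma_n,r_n,h_n,\upsilon_n,\tau_1,\tau_2$ have their meaning in [11]. Model (3.2) satisfies (D) for large $r$, and $\|Y_t-Z_t\|_{L^2}\le Cb\sqrt q\to0$. Hence $EY_t^2\to1$. Rescaling the first covariate to unit variance gives (A2) and affects none of the calculations below. By (A.9), the sample Gram matrix on $S$ differs from the identity by $o_p(1)$ in operator norm.

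Take both initial values equal to $\beta^0+n^{-4}(1,\dots,1)'$, and put
$$\tau_1=\tau_2=1,\quad\lambda_n=1/n,\quad\gamma_n\in[0,1],\quad r_n=n^3,\quad h_n=1,\quad\upsilon_n=\log n.$$
The Gram matrix bound gives (A6) and (A7). The remaining parts of Assumption (A) follow by substitution, with Gaussian tail exponent $d=2$.

Now take any choice satisfying Assumption (A), and let $\beta^{LS}$ be the least squares estimator on $S$. On the event that the minimizer of (3.3) has the correct signs, its first order conditions show that its restriction to $S$ differs from $\beta^{LS}$ by

$$O_p\Big(\frac{\gamma_n+\lambda_n\sqrt q}{nb}\Big)=o_p(n^{-1/2}). \tag{A.11}$$

Here we used $\|\beta^{LS}\|=O_p(1)$, (A4), (A6), and the third and ninth conditions of (A11).

Let $\mathbf U$ be the design matrix of covariates $2,\dots,q$, with rows $\mathbf u_t'$, and let $\Pi$ be the projection on its column space. Put $z=(Z_t)_{t=1}^n$, $z_-=(Z_{t-1})_{t=1}^n$ and $y=(Y_{t-1})_{t=1}^n$. Then
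$$\beta_1^{LS}-b=\frac{y'(\mathrm{Id}-\Pi)z}{y'(\mathrm{Id}-\Pi)y},\qquad y=z_-+by_-+bx,$$
where $y_-=(Y_{t-2})_{t=1}^n$ and $x_t=\sum_{j=2}^qY_{t-2,j}$.

The pair $(x,\Pi)$ is independent of $(Z_t)$, and $\|x\|=O_p(\sqrt{nq})$. Thus $x'(\mathrm{Id}-\Pi)z=O_p(\sqrt{nq})$. Also $y_-'z=O_p(\sqrt n)$ and $|y_-'\Pi z|\le\|y_-\|\|\Pi z\|=O_p(\sqrt{nq})$. The numerator is therefore
$$z_-'z-z_-'\Pi z+O_p(\sqrt q\log n).$$
The denominator is $n(1+o_p(1))$, since $\|y-z_-\|$ and $\|\Pi z_-\|$ are $o_p(\sqrt n)$.

Given $\mathbf U$, the quadratic form $z_-'\Pi z$ has variance at most $2q$ and mean
$$\sum_{t<n}\mathbf u_{t+1}'(\mathbf U'\mathbf U)^{-1}\mathbf u_t=\frac1n\sum_{t<n}\mathbf u_{t+1}'\mathbf u_t+o_p(q)=\frac q2+o_p(q).$$
The first equality uses $\|\mathbf U'\mathbf U/n-\mathrm{Id}\|=o_p(1)$. The second holds because the columns are independent unit-variance Gaussian autoregressions with lag-one correlation $1/2$. Consequently,
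$$\sqrt n(\beta_1^{LS}-b)=(1+o_p(1))\Big\{\frac{z_-'z}{\sqrt n}-\frac q{2\sqrt n}(1+o_p(1))\Big\},\qquad\frac{z_-'z}{\sqrt n}\xrightarrow{\mathcal D}N(0,1).$$

Suppose that $a=1/2$ and that sign consistency holds. By (A.11), $\sqrt n$ times the error in the first coordinate of the minimizer has limit $N(-1/2,1)$. The normalizing factor of [11] for this coordinate tends to one, so the asserted standard normal limit fails.

If $a>1/2$, then $b=o(q/n)$ and $\beta_1^{LS}=-\frac q{2n}(1+o_p(1))$. Since $q/n$ is of larger order than $n^{-1/2}$, (A.11) is compatible with a positive first coordinate only on an event whose probability tends to zero. $\square$
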